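# Cold Starts in Data Acquisition with Privacy-Aware Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that rewards privacy-aware agents with its own service faces a cold start: the service is poor until data arrives, and a poor service buys little data. We study this problem for realizable binary classification over a concept class closed under negation. Agents arrive in sequence and are served before their labels are observed. Agent $t$ has a known cost $c_t\ge1$ per unit of differential privacy loss. She joins only if the advantage of the service over a coin flip, plus any payment, covers this cost. We ask how many agents are needed to learn the class when payments buy only $K$ units of privacy loss.

The answer depends on how the service is delivered. If agents receive the current model, it is governed by the *margin* $\gamma$ of the class: for fixed $K$ and small $\gamma$, the required value of $\sum_t1/c_t$ lies between $\Omega(1/\gamma)$ and $\tilde O(1/\gamma^2)$, and both exponents occur. If cohorts of agents receive only predictions for their own features, this barrier disappears. It then suffices that $\sum_t1/c_t^2$ be of order $m\log(2+m/K)$, where $m$ is the sample complexity of pure private learning. We give classes on which this bound is optimal, for costs at least $4$, seeds $K$ below a constant fraction of $m$, and populations up to a size exponential in $m$. With constant costs, no payments and $\delta=2^{-d}$, halfspaces over $\{0,1\}^d$ require $2^{\Omega(d)}$ agents under the first service and $O(d^3)$ under the second.

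## 1 Introduction

Many platforms do not pay for the data they collect. Their users accept a loss of privacy because they want the recommendations or diagnoses that the data makes possible. Cummings, Elzayn, Gkatzelis, Pountourakis and Ziani (2022) model this exchange for mean estimation: an agent participates when the value of the statistic exceeds her privacy cost. They point out that participation reinforces itself, since each participant improves the statistic for the others. They leave more complex learning tasks to future work.

In their model, everyone contributes first and then enjoys the final statistic. Often the order is reversed. A viewer rates a film after it has been recommended, and a patient's outcome is recorded after the treatment has been chosen. The first users are then served by a platform that knows nothing, and the same feedback works against the platform.

We ask when the feedback is strong enough to turn a small initial investment into an accurate model. Can every privately learnable class be learned in this way, and with how many agents?

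### 1.1 Summary of contributions

Section 4 defines a sequential version of the quasi-linear model of Cummings et al. for classification. The seed $K$ is the total privacy loss bought with money. The population enters through two *capacities*,
$$A=\sum_t \frac1{c_t},\qquad Q=\sum_t\frac1{c_t^2}.$$
If everyone could be served the final model, $A=O(m)$ would suffice without payments. We compare two sequential services with this benchmark.

- In Section 5, each agent receives the current model. Under pure privacy, every successful platform satisfies
$$A+2\ \ge\ \frac2\gamma\,\ln\frac1{1-e^{-K}}$$
(Theorem 1). Conversely, $A=O\big(\gamma^{-2}\log(2+\frac{1}{\gamma^2K})\big)$ suffices (Theorem 2). The population needed is thus polynomially related to the inverse margin, which can be exponential in $m$.
- In Section 6, each agent receives only a prediction for her own features, and agents may be served in cohorts. Then $Q=O(m\log(2+m/K))$ suffices for every class (Theorem 3). The main tool is a new jointly private mechanism that draws a cohort's predictions from a tempered mixture. A matching lower bound holds for an explicit family of classes when $c_t\ge4$, $K$ is at most a constant fraction of $m$, and the population is at most $2^{\Theta(m)}$ (Theorem 4).

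With identical costs $c$, predictions therefore replace the benchmark $O(cm)$ by $O(c^2m\log(2+m/K))$ agents. Cohorts can be avoided at the price of another factor $m$. Under approximate privacy, the upper bounds need no payments.

As in Cummings et al., costs are known and participants report their true data. We also assume that labels are realizable, that the benefit is linear in accuracy, and that the outside option is a coin flip. We do not optimize constants or claim computational efficiency.

## 2 Related work

Linear privacy costs go back to Ghosh and Roth (2011), and endogenous participation to Ghosh and Ligett (2013). Agents who value the platform's estimate are studied by Cummings et al. (2022) and Fallah et al. (2022). Chaudhuri et al. (2023) prove minimax optimality of weighted estimators up to constants. Cyffers and Ziani (2026) bound the gains from personalized budgets, and Bassily et al. (2026) study coalition formation. These works treat simultaneous contributions to a single statistic. To our knowledge, the sequential problem has not been studied. A related bootstrapping problem, without privacy, arises in incentivized exploration (Kremer et al., 2014; Sellke and Slivkins, 2021).

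Section 5 uses the known link between margins and weakly correlated hypotheses (Feldman, 2008; Linial and Shraibman, 2009). The closest result in technique is that of Daniely and Feldman (2019). They show that non-interactive *local* privacy requires a large margin, and we borrow their comparison of a concept with its negation. Our platform is a trusted, fully adaptive curator, and the obstruction comes from participation. Our upper bound combines the exponential mechanism (McSherry and Talwar, 2007) with a Gaussian prior on halfspaces (Langford and Shawe-Taylor, 2002). Nguyen et al. (2020) study private learning of large-margin halfspaces without incentives.

Private prediction is studied by Dwork and Feldman (2018), Bassily et al. (2018) and Yan (2026), among others. Their goal is accurate answers. We need slightly informative answers at an arbitrarily small *pure* privacy loss, and we must also protect the queries, in the sense of joint privacy (Kearns et al., 2014). Wang et al. (2015) temper a posterior to obtain privacy, whereas we temper the joint law of the predictions. We extract a prior from a private learner as in Beimel et al. (2013). The random mask in Appendix B.6 adapts the hypercube sampler of Duchi et al. (2013).

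## 3 Differential Privacy Preliminaries

**Definition 1** (after Dwork et al., 2006). An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-*private in record $i$* if
$$\Pr[\mathcal M(S)\in E]\le e^{\varepsilon}\Pr[\mathcal M(S')\in E]+\delta$$
for all events $E$ and all datasets $S,S'$ that differ only in record $i$. When $\delta=0$ we say $\varepsilon$-private.

We use three standard facts. Privacy parameters add over independent runs. A $\delta$-private algorithm is $(0,\delta)$-private. Changing $k$ records whose levels sum to $H$ gives the guarantee $(H,k\delta e^H)$.

We also note that if two mass functions $p_+,p_-$ are within a factor $e^H$ of each other, then pointwise
$$|p_+-p_-|\le\tanh(H/2)\,(p_++p_-)\le\min\{1,H/2\}\,(p_++p_-).\tag{1}$$

Small privacy budgets can be pooled by subsampling (Jorgensen et al., 2015; Balle et al., 2018). We use the following version. Omitted proofs of claims are in Appendix B.

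**Claim 1.** *Let $\mathcal A$ be $(\ln(1+\lambda),\delta)$-private in each of its $M$ records. Suppose agents have budgets $\beta_i\le\lambda$ with $\sum_i\beta_i\ge2\lambda M$. Then one can select $M$ distinct agents at random, independently of the data, so that running $\mathcal A$ on their records is $(\beta_i,\delta)$-private in each record $i$.*

For a $(1,\delta)$-private algorithm we take $\lambda=2$, so a total budget of $4M$ is enough.

## 4 Model

Let $\mathcal X$ be a finite domain, and let $\mathcal C$ be a nonempty class of $\pm1$-valued concepts that is closed under negation. A concept may be defined on only a nonempty part of $\mathcal X$, which lets us include large-margin halfspaces. A distribution $P$ on $\mathcal X\times\{\pm1\}$ is *realizable* if it is supported on the graph of some concept. The *advantage* of a hypothesis $h:\mathcal X\to\{\pm1\}$ is
$$\operatorname{adv}(h,P)=\mathbb E_{(x,y)\sim P}[y\,h(x)].$$

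Two parameters of $\mathcal C$ will matter.

- The *margin* $\gamma$ is the largest number for which there are vectors $\phi(x)$ and $w_f$ in a Euclidean unit ball with $f(x)\langle w_f,\phi(x)\rangle\ge\gamma$ wherever $f\in\mathcal C$ is defined.
- The *private sample complexity* $m$ is the least number of records with which a $1$-private algorithm attains expected advantage $1/2$ on every realizable $P$. We have $1\le m=O(\log|\mathcal C|)$ (Kasiviswanathan et al., 2011).

There are $n$ agents, with records $(x_t,y_t)$ drawn i.i.d. from an unknown realizable $P$. Agent $t$ has cost $c_t\ge1$, and we write $a_t=1/c_t$. Fix $\delta\in[0,1)$. The interaction proceeds as follows.

1. The platform announces its algorithm, privacy levels $\varepsilon_t\ge0$ and payments $p_t\ge0$.
2. Agents arrive in order and decide whether to join before seeing their records. A participant obtains a prediction $z_t\in\{\pm1\}$, after which her label is revealed to the platform.
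3. The platform publishes a final output.

Let $v_t(P)=\mathbb E[z_ty_t]$. An agent who stays out flips a coin and gets $0$, so participation requires
$$c_t\varepsilon_t\le v_t(P)+p_t\qquad\text{for every realizable }P.\tag{2}$$
We may assume that everyone joins, since the platform can offer a coin flip with $\varepsilon_t=0$. We require $\sum_ta_tp_t\le K$ and call $K$ the *seed*. We write $H_t=\sum_{s\le t}\varepsilon_s$.

The platform *succeeds* if its final output is a hypothesis with expected advantage at least $1/2$ on every realizable $P$. Our upper bounds give more. Fix any algorithm $\mathcal A$ that is $(1,\delta)$-private in each of its $M$ records. The platform *delivers* $\mathcal A$ if its final output is distributed as $\mathcal A$ run on $M$ i.i.d. records. Delivering an optimal learner, with $M=m$, gives success. A larger $M$ gives any accuracy that a private learner can attain.

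In the *simultaneous benchmark*, each agent's benefit is the advantage of the final hypothesis. Claim 1 with $\beta_t=a_t/2$ shows that $A\ge8m$ then suffices, with no payments.

Throughout, $C_0$ is a sufficiently large absolute constant.

### 4.1 The Shared-Model Service

Agent $t$ receives a hypothesis $h_t$ computed from the records of earlier agents, and predicts $z_t=h_t(x_t)$. All released hypotheses, together with the final output, must be $(\varepsilon_t,\delta)$-private in record $t$.

### 4.2 The Prediction Service

The platform splits the agents into consecutive cohorts. It sees the features of a cohort, sends each member her prediction, and then observes the cohort's labels. The *transcript* consists of all predictions and the final output.

The transcript without $z_t$ must be $(\varepsilon_t,\delta)$-private in record $t$. The entire transcript must be $(\varepsilon_t,\delta)$-private in the label $y_t$. Thus the only exemption is that an agent's own prediction may depend on her own features.

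## 5 Characterizing the Cold Start under the Shared-Model Service

**What a small privacy loss can buy.** A learner with little total privacy loss stays close to a fixed distribution over hypotheses. Such a distribution defines an embedding of the domain, so the margin limits its usefulness.

**Claim 2.** *There is a prior $\mu$ over realizable distributions with the following property. Suppose a learner uses at most $n$ records, is $(\varepsilon_s,\delta)$-private in record $s$, and $\sum_s\varepsilon_s=H$. Then its expected advantage, averaged over $\mu$, is at most*
$$\Psi(H)=\tfrac\gamma2(e^H-1)+n\delta e^H.$$

**Theorem 1.** *Every successful shared-model platform satisfies*
$$A+2\ \ge\ \frac2\gamma\,\ln\frac1{1-e^{-K}+3n^2\delta}.$$
*In particular, if $\delta=0$ then $A+2\ge\frac2\gamma\max\{\ln(1/K),\,e^{-K}\}$.*

*Proof sketch.* By Claim 2 and (2), the quantity $1-e^{-H_t}$ grows at exponential rate at most $\gamma/2$ per unit of capacity. Success requires it to come close to $1$. The full proof is in Appendix A.1. ∎

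The proof uses (2) only on average over $\mu$. The theorem therefore also applies to Bayesian agents who hold this prior.

**Growing the platform.** Given a prior $\pi$ over hypotheses, records $S$ and weights $\omega_i\ge0$, define
$$\rho_S(h)\ \propto\ \pi(h)\exp\Big(\sum_i\omega_iy_ih(x_i)\Big),\qquad\Lambda=\sum_i\omega_i .$$
Call $\pi$ $(u,D)$-*good* if, for every realizable $P$, some distribution $\rho$ has $\mathbb E_\rho\operatorname{adv}(h,P)\ge u$ and $\mathrm{KL}(\rho\|\pi)\le D$.

**Claim 3.** *A draw from $\rho_S$ is $4\omega_i$-private in record $i$. Suppose $\pi$ is $(u,D)$-good and $S$ is i.i.d. from a realizable $P$. If the law of $h$ given $S$ is pointwise at most $e^{\Gamma}\rho_S$, then*
$$\mathbb E\operatorname{adv}(h,P)\ge u-\frac{D+\Gamma+\frac12\sum_i\omega_i^2}{\Lambda}.$$

**Claim 4.** *There is a prior that is $\big(\frac{2\tau}3,\frac{\tau^2}{2\gamma^2}\big)$-good for all $\tau\in[0,1]$. There is also a prior that is $(\frac12,m)$-good.*

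**Theorem 2.** *Let $K>0$. A shared-model platform can deliver $\mathcal A$ whenever*
$$A\ge C_0\Big(\frac1{\gamma^2}\log\Big(2+\frac1{\gamma^2K}\Big)+M\Big).$$
*If $\delta>0$, the same holds without payments, with the logarithm replaced by $\log(2/\delta)$. For success alone, the term $M$ can be dropped.*

*Proof sketch.* A total privacy loss of $O(\tau/\gamma^2)$ buys a model with advantage $\tau/3$. Serving that model to agents of capacity $O(1/\gamma^2)$ earns enough privacy loss to double $\tau$. See Appendix A.2. ∎

**Both exponents occur.**

**Claim 5.** *Let $\delta=0$ and $K>0$.*

*(i) Suppose $\mathcal C$ shatters $d$ points. Then $m\ge d$, and success under either service requires $H_n\ge d$. Success under the shared-model service requires $A\ge2d\ln(d/K)$.*

*(ii) For every class, $A\ge C_0\,m\sqrt{|\mathcal X|}\log(2+m/K)$ suffices for success under the shared-model service.*

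Part (i) shows that Theorem 2 is tight up to a constant for $\gamma$-margin halfspaces, provided the domain contains $d=\lfloor\gamma^{-2}\rfloor$ orthonormal vectors and $K\le d/2$.

For the other exponent, suppose that $N$ concepts $f$ are orthonormal under some distribution on $\mathcal X$. Bessel's inequality gives
$$N\gamma^2\le\sum_f\big\|\mathbb E[f(x)\phi(x)]\big\|^2\le1.\tag{3}$$
Parities on $k$ bits and their negations therefore have $\gamma\le2^{-k/2}$, while $m=O(k)$. For this class and fixed $K$, part (ii) matches Theorem 1 up to factors polylogarithmic in $1/\gamma$.

## 6 Characterizing the Cold Start under the Prediction Service

A shared model must work for every possible agent. A cohort only needs answers at its own points, and the errors in those answers can be correlated so as to hide the training data.

**The tempered mechanism.** The inputs are training records $S$ with weights $\omega_i$, the features of a cohort $B$, strengths $\alpha_t\in(0,\frac12]$, and a parameter $\theta\in(0,1]$. For $z\in\{\pm1\}^B$, let
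$$L_h(z)=\prod_{t\in B}\big(1+\alpha_tz_th(x_t)\big),\qquad R(z)=\mathbb E_{h\sim\rho_S}L_h(z).$$
The mechanism outputs $z$ with probability proportional to $R(z)^\theta$.

When $\theta=1$, this draws one hypothesis and reports its labels through independent noise. Lowering $\theta$ scales privacy loss and advantage down together. It also makes each prediction depend on the other agents' features, but only to second order in the strengths.

**Claim 6.** *The tempered mechanism is $4\theta\omega_i$-private in training record $i$. For $t\in B$, the vector $z_{-t}$ is $2\theta\alpha_t^2$-private in $x_t$. If $\pi$ is $(u,D)$-good, all records are i.i.d. from a realizable $P$, and $V=\sum_{t\in B}\alpha_t^2$, then*
$$\mathbb E[z_ty_t]\ \ge\ \theta\alpha_t\Big(u-\frac{D+4V+\frac12\sum_i\omega_i^2}{\Lambda}-3\alpha_t^2\Big).$$

To interpret this, take equal strengths, $V\approx m$, and $\Lambda$ a large multiple of $m$. A total privacy loss $H=\Theta(\theta m)$ in the training data then gives the cohort a total benefit of order $H\sqrt{|B|/m}$. A cohort of order $c^2m$ agents earns back twice the privacy loss spent on it, however small $H$ is.

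**Theorem 3.** *Let $K>0$. A prediction platform can deliver $\mathcal A$ whenever*
$$Q\ge C_0\Big(m\log\Big(2+\frac mK\Big)+M\Big).$$
*If $\delta>0$, the same holds without payments, with the logarithm replaced by $\log(2/\delta)$.*

*Proof sketch.* Set $\alpha_t$ proportional to $1/c_t$. Train each cohort's predictions on the previous cohort, and double $\theta$ each time. See Appendix A.3. ∎

**A matching lower bound.** For an integer $b\ge1$, let $N=64^b$. The class $\mathcal D_b$ has domain $[b]\times\{\pm1\}^N$ and concepts
$$f_{\sigma,\ell}(j,\zeta)=\sigma_j\zeta_\ell,\qquad\sigma\in\{\pm1\}^b,\ \ell\in[N].$$
One attribute is relevant, and its sign depends on the agent's group $j$. The class has $2^{7b}$ concepts and shatters $b$ points, so $m=\Theta(b)$. By (3), $\gamma\le8^{-b}$.

**Theorem 4.** *Let $\delta=0$, $K>0$, $n\le2^b$, and $c_t\ge4$ for all $t$. Every successful prediction platform for $\mathcal D_b$ satisfies*
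$$Q\ge\frac b{48}\Big\lfloor\log_4\frac b{2K}\Big\rfloor .$$
*For $K\le b/8$, this matches Theorem 3 up to a constant factor.*

*Proof sketch.* The predictions are nearly independent of a typical attribute, so their errors behave like independent signs. Each group's sign $\sigma_j$ is informed by only a $1/b$ share of the privacy loss. Together these facts show that quadrupling the privacy loss takes $\Omega(b)$ units of $Q$. See Appendix A.4. ∎

**Comparing the services.** One class separates all three settings.

**Corollary 1.** *Let $b\ge8$, $K=1$ and $\delta=0$, and let all costs equal $c\in[4,2^{b/3}]$. The least population that learns $\mathcal D_b$ is $\Theta(cb)$ in the simultaneous benchmark, $\Theta(c^2b\log b)$ under the prediction service, and $\Omega(c\,8^b)$ under the shared-model service.*

*Proof.* In the benchmark, the argument for Claim 5(i) gives $b\le H_n\le n/c+1$, and $A\ge8m$ suffices. The second bound follows from Theorems 3 and 4, because $c^2b\log b=O(2^b)$. The third is Theorem 1. ∎

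**Corollary 2.** *Consider classes $\mathcal C_d$ with all costs equal to a constant, no payments, and $\delta=2^{-d}$. A shared-model platform can succeed with $\operatorname{poly}(d)$ agents if and only if $1/\gamma(\mathcal C_d)\le\operatorname{poly}(d)$. A prediction platform can succeed with $O(d\cdot m(\mathcal C_d))$ agents. For halfspaces over $\{0,1\}^d$, the first service needs $2^{\Omega(d)}$ agents and the second needs $O(d^3)$.*

*Proof.* For large $d$ and $n\le2^{d/4}$, the logarithm in Theorem 1 is at least $1$. The general statements then follow from Theorems 1–3. There are $2^{O(d^2)}$ halfspaces, so $m=O(d^2)$. Their margin is $2^{-\Omega(d)}$ (Goldmann et al., 1992; Sherstov, 2008; stated in this form by Daniely and Feldman, 2019). ∎

**Serving agents one at a time.** The exponential separation does not depend on cohorts.

**Claim 7.** *Suppose some learner, private or not, attains expected advantage $1/2$ from $r$ records on every realizable distribution. For $K>0$, a prediction platform with cohorts of size one can deliver $\mathcal A$ whenever*
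$$Q\ge C_0\big(r^2\log(2+r/K)+rM\big).$$
*If $\delta>0$, the same holds without payments, with the logarithm replaced by $\log(2/\delta)$.*

One may always take $r=m$. We do not know whether the bound of Theorem 3 is attainable with cohorts of size one.

## A Proofs of the Main Theorems

### A.1 Proof of Theorem 1

Average (2) over $\mu$. The hypothesis $h_t$ uses only earlier records, so Claim 2 gives $\varepsilon_t\le a_t\Psi(H_{t-1})+a_tp_t$.

Define $G_0=K$ and $G_t=G_{t-1}+a_t\Psi(G_{t-1})$. Since $\Psi$ is increasing, induction gives $H_t\le G_t-\sum_{s>t}a_sp_s\le G_t$.

Let $u_t=1-e^{-G_t}$. By concavity,
$$u_t-u_{t-1}\le e^{-G_{t-1}}a_t\Psi(G_{t-1})=a_t\big(\tfrac\gamma2u_{t-1}+n\delta\big).$$
Using $A\le n$, we obtain $u_n\le(1-e^{-K}+n^2\delta)\,e^{\gamma A/2}$.

Success requires $\Psi(G_n)\ge1/2$, which rearranges to $(1+\gamma)u_n+2n\delta\ge1$. Since $1+\gamma\le e^\gamma$, it follows that
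$$e^{\gamma(A+2)/2}\,(1-e^{-K}+3n^2\delta)\ge1 .$$
This is the first statement. The second follows from $1-e^{-K}\le K$ and $-\ln(1-x)\ge x$. ∎

### A.2 Proof of Theorem 2

Use the first prior of Claim 4. By Claim 3, for $\tau\in(0,1]$,
$$\Lambda\ge3\tau/\gamma^2\ \text{ and }\ \max_i\omega_i\le\tau/3\quad\Longrightarrow\quad\mathbb E\operatorname{adv}\ge\tfrac{2\tau}3-\tfrac\tau6-\tfrac\tau6=\tfrac\tau3.\tag{4}$$
Let $\tau_0=\min\{1,\gamma^2K/12\}$ and $\tau_j=\min\{1,2^j\tau_0\}$.

*Seed.* Serve coin flips to the first $\lceil9/\gamma^2\rceil$ agents, and give them equal weights summing to $3\tau_0/\gamma^2$. Set $\varepsilon_i=4\omega_i$ and $p_i=c_i\varepsilon_i$. This uses a seed of $12\tau_0/\gamma^2\le K$. By (4), a draw $h^{(0)}$ from their records has expected advantage at least $\tau_0/3$.

*Growth.* While $\tau_j<1$, serve $h^{(j)}$ to the next group of agents, of total capacity between $72/\gamma^2$ and $73/\gamma^2$. They satisfy (2) with $\varepsilon_i=a_i\tau_j/3$ and no payment. Draw $h^{(j+1)}$ from their records with weights $\omega_i=\varepsilon_i/4$. Then $\Lambda\ge6\tau_j/\gamma^2$, so (4) holds with $\tau=\tau_{j+1}$.

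*Delivery.* After $\lceil\log_2(1/\tau_0)\rceil$ groups, the model has advantage at least $1/3$. Serve it to further agents of capacity at least $12M$. Deliver $\mathcal A$ by Claim 1, with $\beta_i=\varepsilon_i=a_i/3$. Any remaining agents receive coin flips.

Each record enters only one computation, so the privacy requirement holds. Adding up the capacities gives the stated bound.

If $\delta>0$, take $\tau_0=\delta/2$. The first draw is then $\delta$-private, hence $(0,\delta)$-private, in each record, and no payment is needed.

Finally, apply Claim 3 with $\tau=1$ to $\lceil36/\gamma^2\rceil$ records of weight $1/6$. This gives a $1$-private learner with advantage at least $\frac23-\frac1{12}-\frac1{12}=\frac12$. So $m\le37/\gamma^2$, and the term $M=m$ is absorbed. ∎

### A.3 Proof of Theorem 3

Use the $(\frac12,m)$-good prior of Claim 4, and set
$$\alpha_t=a_t/2000,\qquad\omega_t=60\alpha_t^2.$$
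Form consecutive cohorts $B_0,B_1,\dots$, each with $\sum_t\alpha_t^2\in[m,1.01m]$. Each cohort uses $O(m)$ units of $Q$. Let $\theta_1=\min\{1,K/(250m)\}$ and $\theta_{j+1}=\min\{1,2\theta_j\}$.

Cohort $B_0$ receives coin flips. For $j\ge1$, cohort $B_j$ is served by the tempered mechanism with parameter $\theta_j$, trained on $B_{j-1}$. All runs use independent randomness.

*Benefit.* In Claim 6 we have $\Lambda\ge60m$ and $D+4V\le5.04m$. Also $\sum_i\omega_i^2/(2\Lambda)\le30/2000^2$. The bracket in Claim 6 therefore exceeds $1/4$, so $v_t\ge\theta_j\alpha_t/4$ for $t\in B_j$ and $j\ge1$. Constraint (2) holds without payment for
$$\varepsilon_t=a_t\theta_j\alpha_t/4=500\,\theta_j\alpha_t^2 .$$

*Privacy.* Record $t\in B_j$ affects the other predictions in $B_j$ at level $2\theta_j\alpha_t^2$. It affects the predictions in $B_{j+1}$ at level $240\,\theta_{j+1}\alpha_t^2$. The total is at most $482\,\theta_j\alpha_t^2$. When $\theta_j=1$ it is at most $242\alpha_t^2$, which leaves a budget $\beta_t=250\alpha_t^2$ for the final output. The label $y_t$ is not used in $B_j$, so both requirements of Section 4.2 hold.

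*Seed.* An agent in $B_0$ has $\varepsilon_t=240\,\theta_1\alpha_t^2$ and is paid $c_t\varepsilon_t$. This uses a seed of at most $250\,\theta_1m\le K$. If $\delta>0$, take $\theta_1=\delta$ instead. The predictions in $B_1$ are then $(0,\delta)$-private in these records, and no payment is needed.

*Delivery.* After $\lceil\log_2(1/\theta_1)\rceil$ doublings we have $\theta_j=1$. From then on each cohort contributes at least $250m$ to $\sum_t\beta_t$. After at most $1+M/m$ such cohorts this sum reaches $4M$, and Claim 1 delivers $\mathcal A$. Any remaining agents receive coin flips. ∎

### A.4 Proof of Theorem 4

Draw $\sigma$, $\ell$ and all features $x_t=(j_t,\zeta_t)$ independently and uniformly. Let $\bar v_t$ be the resulting average of $v_t$.

**Claim 8.** *Under the assumptions of Theorem 4, let $B\subseteq[T]$ and suppose $H=H_T\le b$. Write $Q_B=\sum_{t\in B}a_t^2$. Then*
$$\sum_{t\in B}a_t\bar v_t\le\sqrt3\,H\sqrt{\tfrac1{16}+Q_B/b}.$$

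*Proof.* The predictions $z_B$ do not depend on labels after time $T$. In Steps 1–3, condition on the groups $(j_t)_{t\le n}$. Define
$$H^{(j)}=\sum_{i\le T:\,j_i=j}\varepsilon_i,\qquad\lambda_j=\min\{1,H^{(j)}/2\},\qquad\xi_t=z_t\zeta_{t,\ell},$$
$$W_j=\sum_{t\in B:\,j_t=j}a_t\xi_t,\qquad q_j=\sum_{t\in B:\,j_t=j}a_t^2,\qquad Y=\sum_{j:\,q_j>0}\lambda_j\frac{W_j^2}{q_j}.$$
Then $\sum_{t\in B}a_tz_ty_t=\sum_j\sigma_jW_j$. Also $\sum_j\lambda_j\le H/2$, and $0\le Y\le nH/2$ by Cauchy–Schwarz.

*Step 1: flipping one sign.* Fix the features, $\ell$, and all signs except $\sigma_j$. Flipping $\sigma_j$ changes only the labels in group $j$, so it changes the law of $z_B$ by a factor of at most $e^{H^{(j)}}$. By (1), $\mathbb E[\sigma_jW_j]\le\lambda_j\mathbb E|W_j|$. Cauchy–Schwarz then gives
$$\mathbb E\sum_{t\in B}a_tz_ty_t\le\Big(\sum_j\lambda_jq_j\Big)^{1/2}(\mathbb EY)^{1/2}.\tag{5}$$

*Step 2: the law of $\xi$.* Let $p$ be the law of $\xi=(\xi_t)_{t\in B}$, and let $U$ be the uniform law. Let $\nu$ be the law of $\xi$ when the platform is given the true features but all labels $+1$. Label privacy gives $p\le e^H\nu$.

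In the experiment defining $\nu$, the vector $z_B$ is independent of $\ell$. The $N$ columns $\zeta_{B,k}=(\zeta_{t,k})_{t\in B}$ are independent and uniform, so
$$\sum_{k=1}^NI(z_B;\zeta_{B,k})\le n\ln2.$$
Multiplying an independent uniform column by $z_B$ yields $U$. Data processing and convexity therefore give $\mathrm{KL}(\nu\|U)\le n/N$. By Pinsker's inequality, $\mathrm{TV}(\nu,U)\le\sqrt{n/N}$. Hence
$$\sum_\xi(p-e^HU)_+\le e^b\,2^{-5b/2}\le2^{-b}\le1/n.\tag{6}$$

*Step 3: bounding $Y$.* Under $U$ the $W_j$ are independent Rademacher sums, and $\mathbb E_Ue^{W_j^2/(4q_j)}\le\sqrt2$. Since $\lambda_j\le1$, Jensen's inequality gives
$$\mathbb E_Ue^{Y/4}\le\prod_j2^{\lambda_j/2}\le e^{H/4}.$$
Let $p'=\min\{p,e^HU\}$. Apply Jensen's inequality to $p'$, placing its missing mass at $Y=0$:
$$\sum_\xi p'Y\le4\ln\Big(1+\sum_\xi p'\,(e^{Y/4}-1)\Big)\le4\ln\big(e^H\,\mathbb E_Ue^{Y/4}\big)\le5H.$$
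By (6), the rest of $p$ contributes at most $H/2$. Thus $\mathbb EY\le6H$.

*Step 4: averaging over the groups.* We have $\mathbb EH^{(j_t)}\le\varepsilon_t+H/b$ and $a_t\le1/4$, so
$$\mathbb E\sum_j\lambda_jq_j\le\frac12\sum_{t\in B}a_t^2\Big(\varepsilon_t+\frac Hb\Big)\le\frac H2\Big(\frac1{16}+\frac{Q_B}b\Big).$$
Substituting into (5) and using concavity of the square root proves the claim. ∎

Now let $G_t=K+\sum_{s\le t}a_s(\bar v_s)_+$. By (2), $H_t\le G_t$. Comparing $\sigma$ with $-\sigma$ and applying (1) gives $\bar v_t\le H_{t-1}/2$, so $G_t\le2G_{t-1}$. By Claim 5(i), success requires $G_n\ge H_n\ge b$.

Let $T_0=0$. For each $k\ge1$ with $2\cdot4^kK\le b$, let $T_k$ be the first time at which $G_t\ge4^kK$. Then $G_{T_k}<2\cdot4^kK\le b$ and $G_{T_{k-1}}\le G_{T_k}/2$.

Apply Claim 8 to the set $B$ of agents in $(T_{k-1},T_k]$ with $\bar v_t>0$:
$$\tfrac12G_{T_k}\le G_{T_k}-G_{T_{k-1}}\le\sqrt3\,G_{T_k}\sqrt{\tfrac1{16}+Q_B/b}.$$
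This gives $Q_B\ge b/48$. The sets $B$ are disjoint for different $k$, and summing over $k$ proves the theorem. ∎

## B Proofs of Supporting Claims

### B.1 Proof of Claim 1

Greedily form $M$ disjoint groups, each with total budget in $[\lambda,2\lambda)$. Independently from each group, select one agent with probability proportional to her budget. Agent $i$ is selected with probability at most $\beta_i/\lambda$.

Fix an event and the selections in the other groups. Let $F(s)$ be the probability of the event when the remaining input is the record $s$, and let $F_*=\min_sF(s)$. All values of $F$ lie in $[F_*,(1+\lambda)F_*+\delta]$.

Changing record $i$ therefore raises the probability of the event by at most
$$(\beta_i/\lambda)(\lambda F_*+\delta)\le\beta_iF_*+\delta.$$
The original probability is at least $F_*$, and $1+\beta_i\le e^{\beta_i}$. Averaging over the other selections finishes the proof. ∎

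### B.2 Proof of Claim 2

*The prior.* Given a distribution $\pi$ over hypotheses, let $\phi(x)=(\sqrt{\pi(h)}\,h(x))_h$. This is a unit vector, and
$$\|\mathbb E_P[y\phi(x)]\|^2=\mathbb E_\pi\operatorname{adv}(h,P)^2.$$
Let $g$ be the minimum of $\|\mathbb E_P[y\phi(x)]\|$ over realizable $P$. If $g>0$, then for each $f$ the point of least norm in the convex hull of the vectors $f(x)\phi(x)$, once normalized, separates $f$ with margin at least $g$. Hence $g\le\gamma$.

So for every $\pi$, some realizable $P$ has $\mathbb E_\pi|\operatorname{adv}(h,P)|\le\gamma$. There are finitely many hypotheses, and the realizable distributions form a compact set. The minimax theorem gives a prior $\mu$ with
$$\mathbb E_{P\sim\mu}|\operatorname{adv}(h,P)|\le\gamma\quad\text{for every }h.$$
We may take $\mu$ to be invariant under negating the labels, which we denote by $P\mapsto-P$.

*The bound.* Let $\nu_P$ be the learner's output law under $P$, and let $\pi$ be its output law on one fixed dataset. Put $\Delta=n\delta e^H$. By group privacy, $\sum_h(\nu-e^H\nu')_+\le\Delta$ for any two of these laws. Pointwise,
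$$\nu_P-\nu_{-P}=(1-e^{-H})\nu_P+e^{-H}(\nu_P-e^H\nu_{-P})\le(e^H-1)\pi+r_P,$$
where
$$r_P=(1-e^{-H})(\nu_P-e^H\pi)_++e^{-H}(\nu_P-e^H\nu_{-P})_+$$
has total mass at most $\Delta$. Thus $|\nu_P-\nu_{-P}|\le(e^H-1)\pi+r_P+r_{-P}$. By the symmetry of $\mu$, the average advantage equals
$$\frac12\,\mathbb E_\mu\sum_h\big(\nu_P(h)-\nu_{-P}(h)\big)\operatorname{adv}(h,P)\le\frac\gamma2(e^H-1)+\Delta.\qquad∎$$

### B.3 Proofs of Claims 3 and 4

*Claim 3.* Changing record $i$ changes each unnormalized weight, and hence the normalizer, by a factor of at most $e^{2\omega_i}$. This proves privacy.

The $\omega$-weighted empirical distribution of $S$ is realizable. By goodness and the variational formula for relative entropy, the normalizer of $\rho_S$ is at least $e^{\Lambda u-D}$. Therefore
$$\mathbb E\,e^{-\Lambda\operatorname{adv}(h,P)}\le e^{\Gamma+D-\Lambda u}\;\mathbb E_{h\sim\pi}\mathbb E_S\,e^{\sum_i\omega_i(y_ih(x_i)-\operatorname{adv}(h,P))}\le e^{\Gamma+D-\Lambda u+\frac12\sum_i\omega_i^2}.$$
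The last step is Hoeffding's lemma. Jensen's inequality concludes the proof. ∎

*Claim 4.* Let $\phi$ attain the margin. Let $\pi$ be the law of $h(x)=\operatorname{sign}\langle g,\phi(x)\rangle$, where $g$ is a standard Gaussian vector and ties go to $+1$. For a target $f$, obtain $\rho$ by shifting the mean of $g$ to $(\tau/\gamma)w_f$. Then $\mathrm{KL}(\rho\|\pi)\le\tau^2/(2\gamma^2)$.

Wherever $f$ is defined, $f(x)\langle g,\phi(x)\rangle$ has mean at least $\tau$ and variance at most $1$. Writing $\Phi$ for the standard normal distribution function, the advantage is at least $2\Phi(\tau)-1\ge2\tau/3$.

For the second prior, take an optimal $1$-private learner. Let $\pi$ be its output law on a fixed dataset, and let $\rho$ be its output law on $m$ records drawn from $P$. Group privacy gives $\rho\le e^m\pi$, so $\mathrm{KL}(\rho\|\pi)\le m$. ∎

### B.4 Proof of Claim 5(i)

Draw features uniformly from the shattered set, and label that set uniformly at random. Consider a hypothesis $h$ whose privacy levels in the labels sum to $H$.

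Condition on the features and on the labels of all points except $j$. By (1), $\mathbb E[f(j)h(j)]$ is at most half the total privacy level of the records located at $j$. That total has mean $H/d$, so the average advantage is at most $H/(2d)$.

Advantage $1/2$ therefore requires $H\ge d$. This proves $m\ge d$ and $H_n\ge d$. In the shared-model service, (2) also gives $\varepsilon_t\le a_tH_{t-1}/(2d)+a_tp_t$. Hence $d\le H_n\le Ke^{A/(2d)}$. ∎

### B.5 Proof of Claim 6

*Privacy of the training records.* The normalizer of $\rho_S$ cancels from the output law. What remains of $R(z)$ changes by a factor of at most $e^{2\omega_i}$ when record $i$ changes. Raising to the power $\theta$ and normalizing gives level $4\theta\omega_i$.

*Privacy of the features.* Fix $t\in B$ and write $\alpha=\alpha_t$. Let $L^-_h$ and $R^-$ be defined as $L_h$ and $R$, but for the cohort $B\setminus\{t\}$. Define
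$$\rho(h\mid z_{-t})=\frac{\rho_S(h)L_h^-(z_{-t})}{R^-(z_{-t})},\qquad\bar h=\mathbb E_{h\sim\rho(\cdot\mid z_{-t})}h(x_t).$$
Then $R(z)=R^-(z_{-t})(1+\alpha z_t\bar h)$. So the law $q$ of $z_{-t}$ is proportional to $(R^-)^\theta\psi$, where
$$\psi=\tfrac12\big[(1+\alpha\bar h)^\theta+(1-\alpha\bar h)^\theta\big]\in\big[(1-\alpha^2)^{\theta/2},\,1\big].\tag{7}$$
The lower bound is the AM–GM inequality, and the upper bound is concavity. Only $\psi$ depends on $x_t$. Changing $x_t$ thus changes $q$ by a factor of at most $(1-\alpha^2)^{-\theta}\le e^{2\theta\alpha^2}$.

*Removing agent $t$.* Given the data and $z_{-t}$, the mean of $z_t$ is $\tanh(\theta\operatorname{artanh}(\alpha\bar h))$. For $0\le s\le\frac12$,
$$\theta s\le\tanh(\theta\operatorname{artanh}s)\le\theta\operatorname{artanh}s\le\theta(s+s^3).$$
The middle function is odd in $s$, so $\mathbb E[z_ty_t]\ge\theta\alpha(\mathbb E[y_t\bar h]-\alpha^2)$.

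Let $q^-\propto(R^-)^\theta$. By (7), $q\ge(1-\alpha^2)q^-$, so $\mathrm{TV}(q,q^-)\le\alpha^2$. Now draw $z_{-t}\sim q^-$ and then $h\sim\rho(\cdot\mid z_{-t})$. This $h$ is independent of $(x_t,y_t)$, and so
$$\mathbb E[z_ty_t]\ge\theta\alpha\big(\mathbb E\operatorname{adv}(h,P)-3\alpha^2\big).\tag{8}$$

*Comparing $h$ with $\rho_S$.* Let $\mathbb E_U$ denote expectation over uniform $z_{-t}$. Given the data, the law of $h$ is
$$\rho_S(h)\,\frac{\mathbb E_U[L^-_h\,(R^-)^{\theta-1}]}{\mathbb E_U[(R^-)^\theta]}.$$
Two applications of Jensen's inequality bound the denominator:
$$\mathbb E_U[(R^-)^\theta]\ge\exp\big(\theta\,\mathbb E_{h'\sim\rho_S}\mathbb E_U\ln L^-_{h'}\big)=\prod_{s\ne t}(1-\alpha_s^2)^{\theta/2}\ge e^{-V}.$$
For the numerator, note that $L_h^-$ is a probability density with respect to the uniform law. Concavity of $x^{1-\theta}$ and convexity of $1/x$ give
$$\mathbb E_U[L^-_h(R^-)^{\theta-1}]\le\Big(\mathbb E_{h'\sim\rho_S}\mathbb E_U\frac{L^-_h}{L^-_{h'}}\Big)^{1-\theta}\le\prod_{s\ne t}\frac{1+\alpha_s^2}{1-\alpha_s^2}\le e^{3V}.$$
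Here a coordinate contributes $1$ if $h$ and $h'$ agree on it, and $(1+\alpha_s^2)/(1-\alpha_s^2)$ otherwise.

The law of $h$ given $S$ is therefore at most $e^{4V}\rho_S$. Apply Claim 3 with $\Gamma=4V$ and substitute into (8). ∎

### B.6 Proofs of Claim 7 and Claim 5(ii)

*Claim 7.* Split the agents after the first $r$ into consecutive blocks $B$, each with $Q_B=\sum_{t\in B}a_t^2\in[(128r)^2,(128r)^2+1]$.

Before a block arrives, run the learner on $r$ earlier records to obtain a hypothesis $g$. For a parameter $\eta\le1/2$, independently draw a mask $s\in\{\pm1\}^B$ with probability
$$2^{-|B|}\Big(1+\eta\operatorname{sign}\sum_ta_ts_t\Big),\qquad\operatorname{sign}0=0.$$
When agent $t$ arrives, answer $z_t=s_tg(x_t)$.

For any $g$, the law of $z_B$ lies within a factor $1\pm\eta$ of uniform. It is therefore $\ln(1+4\eta)$-private in each training record. The vector $z_{B\setminus\{t\}}$ does not depend on $x_t$.

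Let $I_t=\mathbb E[s_t\operatorname{sign}\sum_ka_ks_k]\in[0,1]$, where $s$ is uniform. Then $v_t\ge\eta I_t/2$. By Khintchine's inequality,
$$\sum_ta_tI_t=\mathbb E\Big|\sum_ta_ts_t\Big|\ge\tfrac12\sqrt{Q_B}.$$
Thus the levels $\varepsilon_t=a_t\eta I_t/2$ satisfy (2), and they sum to at least $32\eta r$.

Use half of each level to select the next block's training records by Claim 1, with $\lambda=8\eta$. This supports the next parameter $\min\{2\eta,1/2\}$. Once $\eta=1/2$, the unused halves sum to at least $8r$ per block, so $\lceil M/(2r)\rceil$ such blocks suffice to deliver $\mathcal A$.

The first block is trained on the first $r$ agents, who receive coin flips. Take $\eta=\min\{1/2,K/(4r)\}$ for this block, and pay each of those agents for level $4\eta$. If $\delta>0$, take $\eta=\delta/4$ and pay nothing. Counting the blocks gives the bound. ∎

*Claim 5(ii).* Take $r=m$. Use the same mask, now indexed by all of $\mathcal X$ and with equal coefficients, and release $h(x)=s_xg(x)$. This hypothesis is $\ln(1+4\eta)$-private in each training record. Its expected advantage is at least $\eta/(4\sqrt{|\mathcal X|})$.

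Serving it to agents of capacity $64m\sqrt{|\mathcal X|}$ earns a total budget of $16\eta m$. By Claim 1 with $\lambda=8\eta$, this is enough to double $\eta$, up to the cap $1/2$. Seed the process as above. At $\eta=1/2$, a further capacity of $32m\sqrt{|\mathcal X|}$ earns a budget of $4m$, which delivers an optimal learner. ∎
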